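# When Is a Twice Regularized MDP Robust? A Tight Logarithmic Converse to the Robustness–Regularization Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $s$-rectangular robust Markov decision process (MDP) is a twice regularized MDP (R² MDP). Its Bellman operator is the nominal one minus a penalty that is convex in the policy and convex in the value. We determine how far the converse holds. Convex duality gives it when the penalty acts on only one of the two arguments, but it fails when the penalty acts on both. We first characterize the regularizers that are exactly robust. We then consider penalties that are a seminorm in each argument and treat actions symmetrically. Every such penalty matches an explicit robust MDP up to a factor $O(\log|\mathcal A|)$ in regularization strength, whatever the number of states and the discount factor. Our main construction shows that this factor is optimal, even against non-convex and non-rectangular uncertainty sets. If symmetry is replaced by monotonicity, the optimal factor is $\Theta(|\mathcal A|)$. With neither property, it is NP-hard to tell an exactly robust regularizer from one that is not robust within any factor.

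**Keywords:** reinforcement learning, robust Markov decision processes, regularization, separate convexity, symmetric norms

## 1 Introduction

A policy computed from an inaccurate model may perform poorly once deployed. Robust MDPs guard against this by optimizing the worst return over a set of models (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). Regularized MDPs keep a single model and subtract a penalty from the Bellman update (Geist et al., 2019). The first approach says what the policy is protected against. The second is usually easier to run.

Derman et al. (2021, 2023) connected the two. They proved that an $s$-rectangular uncertainty set acts on the Bellman operator as a regularizer $\Omega(\pi,v)$ of both policy and value. For Euclidean balls, its transition part is a multiple of $\|\pi\|\|v\|$. This led them to R² MDPs, whose algorithms never manipulate an uncertainty set.

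That result goes from robustness to regularization. An algorithm designer typically starts from a regularizer and wants to know which models it protects against. Two cases are understood. Convex policy regularizers correspond to uncertain rewards (Husain et al., 2021; Brekelmans et al., 2022). Convex risk measures of the next value correspond to uncertain, possibly penalized, transitions (Ruszczyński, 2010; Osogami, 2012; Zhang et al., 2024). One might therefore expect a regularizer that is convex in each argument always to come from an uncertainty set.

We show that it need not, and we measure the discrepancy. The *price* of $\Omega$ is the least $\lambda$ such that the regularizer of some uncertainty set $\mathcal U$ lies between $\Omega/\lambda$ and $\Omega$. This gives
$$v^{\pi,\Omega}\le v^{\pi,\mathcal U}\le v^{\pi,\Omega/\lambda}\qquad\text{for every policy and every reward.}$$
Price one means exact equivalence. A large price means that the regularizer lowers the value far more than the models it protects against can justify.

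Our contributions are as follows. (i) We characterize price one. (ii) We prove that every action-symmetric regularizer that is a seminorm in each argument has price $O(\log|\mathcal A|)$, attained by rank-one perturbations of the kernel. The bound extends to regularizers built around a reference policy. (iii) We prove a matching lower bound, valid against arbitrary uncertainty sets and for optimal values alone. (iv) We show that without structure the price is unbounded and NP-hard to approximate.

| Regularizers that are a seminorm in each argument | Worst-case price | Result |
|---|---|---|
| Products of two seminorms | $1$ | Prop. 1 |
| Symmetric in the actions | $\Theta(\log\lvert\mathcal A\rvert)$ | Thms. 2, 3 |
| Monotone in the policy | $\Theta(\lvert\mathcal A\rvert)$ | Prop. 3, Thm. 3 |
| Unrestricted | $\infty$ | Thm. 4 |

## 2 Preliminaries

We fix notation, then describe regularized and robust MDPs in a common form.

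### 2.1 Notations

The state and action spaces $\mathcal S$ and $\mathcal A$ are finite. We write $\Delta_{\mathcal A}$ for the simplex, $e_a$ for a basis vector, $\mathbb 1_B$ for an indicator vector, and $x\otimes v$ for the matrix $(x_av_s)$. We set $\pi(B):=\sum_{a\in B}\pi(a)$ and $[n]:=\{1,\dots,n\}$. A function is *biaffine* if it is affine in each of its two arguments. Logarithms are in base 2. When a state $s$ is fixed, we drop it and write $\pi$ for $\pi_s$.

### 2.2 Twice regularized MDPs

Fix a nominal kernel $P_0$ and a discount factor $\gamma\in(0,1)$. The nominal reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ is left free. A *twice regularizer* is a family of continuous functions $\Omega_s:\Delta_{\mathcal A}\times\mathbb R^{\mathcal S}\to[0,\infty)$, each convex in either argument when the other is fixed. Its operators are
$$[T^{\pi,\Omega}v](s):=r^\pi(s)+\gamma P_0^\pi v(s)-\Omega_s(\pi_s,v),\qquad T^{*,\Omega}v:=\sup_\pi T^{\pi,\Omega}v .$$

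**Assumption 1 (Admissibility).** Each $\Omega_s$ is unchanged when a constant is added to $v$, and each $T^{\pi,\Omega}$ is monotone.

Under Asm. 1, both operators are $\gamma$-contractions in the supremum norm. Their fixed points are $v^{\pi,\Omega}$ and $v^{*,\Omega}=\sup_\pi v^{\pi,\Omega}$. By monotonicity, a larger admissible regularizer gives smaller values.

A *norm regularizer* is a function $N:\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal S}\to\mathbb R$ that is a seminorm in each argument, with $N(\cdot,\mathbb 1_{\mathcal S})=0$. It is:

- *symmetric* if it is invariant under permutations of the actions;
- *monotone* if $N(x,v)\le N(x',v)$ whenever $0\le x\le x'$.

The model example is $\|\pi\|_q\min_c\|v-c\mathbb 1_{\mathcal S}\|_q$, the R² regularizer for perturbations that preserve total mass (Kumar et al., 2022). A norm regularizer is Lipschitz in $v$, uniformly over policies. So if $P_0>0$, every small enough multiple of it is admissible.

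### 2.3 Robust MDPs

A *perturbation* at state $s$ is a pair $(\rho,D)\in\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A\times\mathcal S}$, added to the reward and the kernel at $s$. Its *loss* is
$$\beta_{\rho,D}(\pi,v):=-\langle\pi,\rho+\gamma Dv\rangle .$$
Every biaffine function on $\Delta_{\mathcal A}\times\mathbb R^{\mathcal S}$ has this form.

An uncertainty set $\mathcal U_s$ is a nonempty set of perturbations whose rewards are bounded below and whose perturbed kernels are stochastic. For the $s$-rectangular set $\mathcal U=\times_s\mathcal U_s$, the robust value $v^{\pi,\mathcal U}$ is the infimum of the value of $\pi$ over $\mathcal U$, and $v^{*,\mathcal U}:=\sup_\pi v^{\pi,\mathcal U}$. These are the regularized values for
$$\Omega^{\mathcal U}_s(\pi,v):=\sup_{(\rho,D)\in\mathcal U_s}\beta_{\rho,D}(\pi,v)$$
(Wiesemann et al., 2013; Derman et al., 2023, Thm. 2). Compactness is not needed here. Every model has value at least the regularized one by monotonicity, and choosing a near-maximizer in each state approaches it.

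## 3 The robust envelope of a regularizer

This section identifies the models that a regularizer protects against and says when they account for all of it. Proofs are in Appx. A.

### 3.1 An exact criterion

**Definition 1 (Envelope and price).** The *certified set* of $\Omega_s$ is $\mathcal C_s:=\{(\rho,D):\beta_{\rho,D}\le\Omega_s\}$. The *robust envelope* and the *price* of $\Omega_s$ are
$$\underline\Omega_s:=\sup_{(\rho,D)\in\mathcal C_s}\beta_{\rho,D},\qquad \operatorname{price}(\Omega_s):=\inf\{\lambda\ge1:\Omega_s\le\lambda\underline\Omega_s\}.$$
We call $\Omega_s$ *robust* if its price is one.

**Theorem 1 (Exact converse).** *Suppose that Asm. 1 holds. Then $\mathcal C:=\times_s\mathcal C_s$ is an uncertainty set and $v^{\pi,\Omega}\le v^{\pi,\mathcal C}$. Moreover, the following are equivalent:*

*(i) Some $s$-rectangular $\mathcal U$ satisfies $v^{*,\Omega}=v^{*,\mathcal U}$ for every reward.*

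*(ii) $v^{\pi,\Omega}=v^{\pi,\mathcal C}$ for every reward and every policy.*

*(iii) Every $\Omega_s$ is robust.*

*(iv) For every $s$, every $(\pi,v)$ and every finitely supported random pair $(\tilde\pi,\tilde v)$,*
$$\mathbb E\tilde\pi=\pi\ \text{ and }\ \mathbb E[\tilde\pi\otimes\tilde v]=\pi\otimes v\quad\Longrightarrow\quad\Omega_s(\pi,v)\le\mathbb E\,\Omega_s(\tilde\pi,\tilde v).$$

Condition (iv) is a hedging property. A private coin selects both the current policy and the continuation value, in such a way that the expected continuation given the action is always $v$. Hiding that coin from Nature cannot hurt a robust agent. Convexity in each argument is the special case where the coin acts on only one of the two.

By (iv), sums and maxima of robust regularizers are robust.

### 3.2 Product regularizers

**Proposition 1.** *Let $\Omega(\pi,v)=h(\pi)\kappa(v)$, where $h\ge0$ is convex and $\kappa$ is a seminorm. Then $\underline\Omega(\pi,v)=h^\circ(\pi)\kappa(v)$, where*
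$$h^\circ(\pi):=\sup\{|\langle x,\pi\rangle| : |\langle x,\cdot\rangle|\le h\text{ on }\Delta_{\mathcal A}\}.$$

If $h$ is a seminorm, then $h^\circ=h$, which recovers the R² equivalence.

Now take $h=\mathrm{KL}(\cdot\|d)$ with $d>0$. This function vanishes to second order at $d$, so $h^\circ=0$. Thus a KL penalty whose temperature is proportional to the spread of the value certifies no harmful perturbation at all. At a fixed temperature, the same penalty is exactly robust. Convexity in the policy is therefore too weak for even an approximate converse, and we turn to norm regularizers from Sec. 4 on.

### 3.3 Beyond rectangularity

The price is defined state by state, so one could hope to beat it by coupling the uncertainty across states. The next result rules this out in the worst case.

**Proposition 2.** *Consider an admissible R² MDP with uniform nominal transitions, in which only the state $s_0$ is regularized and only $s_0$ has more than one action. Let $\mathcal U$ be any nonempty set of pairs $(P,\rho)$, with $P$ a kernel and $\rho$ a reward perturbation. Suppose that for some $\lambda\ge1$ and every reward $r$,*
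$$v^{*,\Omega}(s_0)\le\sup_\pi\inf_{(P,\rho)\in\mathcal U}v^\pi_{(P,r+\rho)}(s_0)\le v^{*,\Omega/\lambda}(s_0),\tag{1}$$
*where $\pi$ ranges over stationary policies. Then $\lambda\ge\operatorname{price}(\Omega_{s_0})$.*

## 4 A logarithmic converse

We now show that a natural structural condition restores the converse up to a logarithm. Proofs are in Appx. B.

Let $d>0$ be a reference policy at a given state. Write $d_B$ for $d$ conditioned on $B\subseteq\mathcal A$.

**Assumption 2 (Data processing).** For all $\pi\in\Delta_{\mathcal A}$, all $v$, and all nonempty proper $B\subset\mathcal A$,
$$N(d,v)\le N(\pi,v),\qquad N\big(\pi(B)d_B+\pi(B^c)d_{B^c},\,v\big)\le N(\pi,v).$$

In words, resampling the action from the reference policy within groups of actions never increases the penalty. Every symmetric norm regularizer satisfies Asm. 2 with $d$ uniform, because the resampled policy is an average of permutations of $\pi$.

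For $x\in\mathbb R^{\mathcal A}$ and a seminorm $\kappa$, define the set of rank-one perturbations
$$\mathcal P(x,\kappa):=\{\gamma^{-1}x\otimes k:\ |\langle k,\cdot\rangle|\le\kappa\}.$$
Its regularizer is $|\langle x,\pi\rangle|\,\kappa(v)$.

**Theorem 2 (R² MDPs are robust up to a logarithm).** *Let $\Omega_s(\pi,v)=h_s(\pi)+N_s(\pi,v)$ satisfy Asm. 1. Here $h_s\ge0$ is continuous and convex, and $N_s$ is a norm regularizer satisfying Asm. 2. Let $d_{\min}$ be the smallest reference probability, and set $\lambda:=1+8\lceil\log(1/d_{\min})\rceil$. At each state, define*
$$\mathcal R_s:=\{\rho:-\langle\cdot,\rho\rangle\le h_s\text{ on }\Delta_{\mathcal A}\},$$
$$\mathcal P_s:=\mathcal P\big(\mathbb 1_{\mathcal A},N_s(d,\cdot)\big)\ \cup\bigcup_{\emptyset\ne B\subsetneq\mathcal A}\mathcal P\Big(\mathbb 1_B-d(B)\mathbb 1_{\mathcal A},\ \tfrac12N_s(d_B-d_{B^c},\cdot)\Big).$$
*Then $\mathcal U:=\times_s(\mathcal R_s\times\mathcal P_s)$ is an uncertainty set, and for every reward and every policy,*
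$$v^{\pi,h+N}\le v^{\pi,\mathcal U}\le v^{\pi,h+N/\lambda}.$$
*For symmetric norm regularizers, $\lambda=1+8\lceil\log|\mathcal A|\rceil$.*

The policy regularizer is reproduced exactly, and $\mathcal U$ depends on neither the policy nor the reward. Nature's move is simple: it splits the actions into two groups and pushes their transitions in opposite directions.

The theorem also gives a guarantee for control. Let $\mathcal U'$ be $\mathcal U$ with its transition perturbations multiplied by $\lambda$, and suppose that the resulting kernels are stochastic. The proof gives $\Omega^{\mathcal U'}\ge\Omega$, so an optimal R² policy $\pi^*$ satisfies
$$v^{\pi^*,\mathcal U}\ge v^{*,\Omega}\ge v^{*,\mathcal U'}.$$

For monotone regularizers, the factor can be made to depend on the policy rather than on the number of actions.

**Proposition 3.** *A monotone norm regularizer $N$ has price at most $|\mathcal A|$. If it also satisfies Asm. 2, then*
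$$N(\pi,v)\le\Big(1+\Big\lceil\log\max_a\frac{\pi(a)}{d(a)}\Big\rceil\Big)\,\underline N(\pi,v).$$

## 5 Optimality of the converse

The bounds of Sec. 4 use only rank-one perturbations. Our main result shows that no richer uncertainty set improves their order. Proofs are in Appx. C.

**Theorem 3 (Lower bounds).** *There is an absolute constant $c>0$ such that for every $\mathcal A$ there exist, on suitable finite state spaces:*

*(a) a symmetric and monotone norm regularizer of price at least $c\log|\mathcal A|$;*

*(b) a monotone norm regularizer of price at least $c|\mathcal A|$.*

The price is invariant under scaling, so Prop. 2 applies to small multiples of these regularizers.

**Corollary 1.** *For every $\mathcal A$ and every $\gamma\in(0,1)$, there is an admissible R² MDP with a symmetric norm regularizer for which no uncertainty set, rectangular or not, satisfies (1) with $\lambda<c\log|\mathcal A|$.*

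Both parts of Thm. 3 come from a single violation of the hedging inequality.

**Lemma 1.** *There is an absolute constant $C$ with the following property. For every $n$, there exist:*

- *a finite-dimensional vector space $V$;*
- *a continuous $\Psi:\mathbb R_+^n\times V\to\mathbb R_+$, sublinear in its first argument and a seminorm in its second;*
- *a finitely supported random pair $(Z,w)$, with $Z\subseteq[n]$ and $w\in V$.*

*With $\bar w:=\mathbb Ew$, they satisfy:*

*(i) $\mathbb P(j\in Z)\ge\frac12$ and $\mathbb E[w\mid j\in Z]=\bar w$ for all $j\in[n]$;*

*(ii) $\Psi(x,\bar w)\ge\|x\|_1$ for all $x$;*

*(iii) $\Psi(x,w)\le C$ whenever $0\le x_j\le4\cdot2^{-\operatorname{dist}(j,Z)}$ for all $j$.*

Here $\operatorname{dist}(j,\emptyset)=\infty$. By (i), a policy supported on $Z$, paired with the value $w$, is a hedge in the sense of Thm. 1. By (ii) and (iii), hiding the coin multiplies the penalty by order $n$.

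The difficulty is to keep $\Psi$ convex in each argument. We let the policy select one of many linear tests of the value, which preserves convexity in the value. We then arrange that all tests the policy can select nearly agree, except where a robust penalty takes over. As a result, switching between tests does not destroy convexity in the policy.

The exponential tails in (iii) are needed for part (a), since a symmetric norm cannot sharply separate neighboring support sizes. They are the reason why the tests come in many levels.

## 6 General R² MDPs

Without symmetry or monotonicity, no bound survives, and the criterion of Thm. 1 becomes intractable. The proof is in Appx. D.

**Theorem 4 (Hardness).** *Consider a norm regularizer given by a formula that uses rational constants, arithmetic operations, maxima and comparisons. It is NP-hard to distinguish price $1$ from price $\infty$. In particular, some norm regularizers have infinite price.*

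The regularizers in this reduction can be evaluated in polynomial time. After scaling, they define contracting Bellman operators whose greedy steps are convex programs. Only the question of whether they describe a robust MDP is hard.

## 7 Related Work

In statistical learning, Xu et al. (2009) identified regularized support vector machines with robust ones. Bertsimas and Copenhaver (2018) characterized when robust regression coincides with penalized regression. The penalty there has one argument, so the obstruction studied here does not arise.

The closest work is Derman et al. (2021, 2023). They prove the direction from robustness to regularization, and recover specific policy regularizers from policy-dependent reward sets. Husain et al. (2021) and Brekelmans et al. (2022) treat general convex policy regularizers through reward adversaries. The set $\mathcal R_s$ in Thm. 2 is an instance of that duality. Eysenbach and Levine (2022) relate entropy regularization to a lower bound on a transition-robust objective.

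Later papers derive regularizers or fast updates for further sets and for Markov games (Kumar et al., 2022, 2025; Gadot et al., 2024; McMahan et al., 2024; Ho et al., 2026). Grand-Clément et al. (2024) characterize the uncertainty sets that are compatible with dynamic programming. We know of no earlier converse for regularizers that couple policy and value.

Several of our tools are classical. Thm. 1 is a separation argument. Its condition (iv) is an analogue of polyconvexity (Ball, 1977) and of uncertainty aversion (Gilboa and Schmeidler, 1989). Qualitative gaps between separate convexity and representability by bilinear forms appear in work on biquadratic forms (Choi, 1975), fans (Ioffe, 1981) and bi-convexity (Aumann and Hart, 1986).

Modifying a separately convex function locally through a maximum is standard in the study of such hulls (see Matoušek and Plecháč, 1998). The use of linearly dependent zeros in Thm. 4 is in the spirit of Choi's argument. Dyadic level sets are a standard way to analyze one symmetric norm (e.g., Błasiok et al., 2017). What we add is the quantitative converse, the construction that proves it tight, and the hardness result.

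## 8 Conclusion and future work

Twice regularization is strictly more expressive than robustness. For symmetric norm regularizers, the two differ by a factor $\Theta(\log|\mathcal A|)$ in the worst case. The factor is $\Theta(|\mathcal A|)$ under monotonicity alone, and unbounded in general.

These results have limits. The uncertainty set must be chosen before the reward, and our lower bounds do not apply to sets tailored to one reward. The regularizers that attain the bounds are constructed for that purpose, and we have not optimized the constants. We leave open the optimal price for regularizers that are symmetric in the states as well as in the actions.

## Appendix A. The robust envelope

### A.1 Proof of Theorem 1

The set $\mathcal C_s$ contains $0$. Let $(\rho,D)\in\mathcal C_s$, fix an action $a$, and put
$$F(v):=\gamma\langle P_0(\cdot|s,a),v\rangle-\Omega_s(e_a,v).$$
With $p:=P_0(\cdot|s,a)+D(a,\cdot)$, we have $\rho(a)+\gamma\langle p,v\rangle\ge F(v)$ for all $v$. We use this inequality three times.

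- Taking $v=0$ bounds $\rho(a)$ from below.
- For $t\ge0$, monotonicity gives $F(te_{s'})\ge F(0)$. Letting $t\to\infty$ gives $p(s')\ge0$.
- We have $F(t\mathbb 1_{\mathcal S})=F(0)+\gamma t$. Letting $t\to\pm\infty$ shows that $p$ sums to one.

So $\mathcal C$ is an uncertainty set. Since $\Omega^{\mathcal C}=\underline\Omega\le\Omega$, we get $v^{\pi,\Omega}\le v^{\pi,\mathcal C}$. The implications (iii)⇒(ii)⇒(i) follow.

*(i)⇒(iii).* Fix $v$ and $r$. Adding a constant to $r(s,\cdot)$ shifts both optimality operators at $s$ by that constant. Choose the constants so that $v$ is the fixed point of $T^{*,\Omega}$. By (i), it is then also the fixed point of the robust operator. Hence the two operators agree for all $v$ and $r$.

This says that $\Omega_s(\cdot,v)$ and $\Omega_s^{\mathcal U}(\cdot,v)$ have the same convex conjugate. Both are closed and convex, so they are equal. Thus $\Omega_s$ is a supremum of biaffine functions.

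*(iii)⇒(iv).* Under the premise of (iv), every biaffine $\beta$ satisfies $\beta(\pi,v)=\mathbb E\beta(\tilde\pi,\tilde v)$. Take the supremum over $\beta\le\Omega_s$.

*(iv)⇒(iii).* Let $\Phi(\pi,X)$ be the infimum of $\mathbb E\Omega_s(\tilde\pi,\tilde v)$ subject to $\mathbb E\tilde\pi=\pi$ and $\mathbb E[\tilde\pi\otimes\tilde v]=X$. The function $\Phi$ is convex and nonnegative. It is finite for all $\pi>0$ and all $X$: take the pair $(e_a,X(a,\cdot)/\pi(a))$ with probability $\pi(a)$.

By (iv), $\Phi(\pi,\pi\otimes v)=\Omega_s(\pi,v)$. For $\pi>0$, a subgradient of $\Phi$ at $(\pi,\pi\otimes v)$ gives a biaffine minorant of $\Omega_s$ that is tight at $(\pi,v)$. So $\underline\Omega_s=\Omega_s$ for $\pi>0$. Both are finite closed convex functions of $\pi$, hence continuous along segments, and equality extends to the boundary. ∎

### A.2 Proof of Proposition 1

We first record a fact that is also used in Appx. D. Suppose that $\Omega$ is a seminorm in $v$. Let $\beta(\pi,v)=\langle\pi,\alpha\rangle+M(\pi,v)\le\Omega(\pi,v)$, with $M$ bilinear. Replace $v$ by $tv$, then take $t=0$ and $t\to\pm\infty$. This gives
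$$\beta\le M\qquad\text{and}\qquad|M|\le\Omega.\tag{2}$$

Now let $\Omega=h\kappa$. If $\kappa(v)=0$, then $M(\cdot,v)=0$. Otherwise, $M(\cdot,v)/\kappa(v)$ is feasible in the definition of $h^\circ$. Hence $\underline\Omega\le h^\circ\kappa$. Conversely, the perturbations in $\mathcal P(x,\kappa)$ are certified for every feasible $x$. ∎

### A.3 Proof of Proposition 2

Write $\Omega$ for $\Omega_{s_0}$. Fix $v\in\mathbb R^{\mathcal S}$ and $c\in\mathbb R^{\mathcal A}$. Take the reward $v-\gamma P_0v$, with $c(a)$ added at $(s_0,a)$.

For $(P,\rho)\in\mathcal U$, let $\mu:=e_{s_0}^\top(I-\gamma P^\pi)^{-1}$. The Bellman equation gives
$$v^\pi_{(P,r+\rho)}(s_0)-v(s_0)=\mu(s_0)\big(\langle\pi,c\rangle-\beta(\pi,v)\big),\tag{3}$$
where
$$\beta(\pi,v):=-\sum_s\frac{\mu(s)}{\mu(s_0)}\big[\rho^\pi+\gamma(P^\pi-P_0)v\big](s).$$
Let $P'$ be the restriction of $P$ to $\mathcal S':=\mathcal S\setminus\{s_0\}$. On $\mathcal S'$,
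$$\mu/\mu(s_0)=\gamma P^\pi(s_0,\mathcal S')(I-\gamma P')^{-1}.$$
This is linear in $\pi$, and the brackets at states of $\mathcal S'$ do not depend on $\pi$. So $\beta$ is biaffine and depends only on $(P,\rho)$. Let $\Gamma$ be the supremum of these functions over $\mathcal U$.

For the fixed $v$, write $f^*(c):=\sup_\pi\{\langle\pi,c\rangle-f(\pi,v)\}$. If $\Omega^*(c)=0$, then $v^{*,\Omega}=v$. Since $\mu(s_0)\ge1$, (3) and the left inequality of (1) force $\Gamma^*(c)\ge0$. Likewise, $(\Omega/\lambda)^*(c)=0$ forces $\Gamma^*(c)\le0$.

Adding constants to $c$ yields $\Omega^*\le\Gamma^*\le(\Omega/\lambda)^*$ everywhere. All three functions are closed and convex in $\pi$, so $\Omega/\lambda\le\Gamma\le\Omega$. As $v$ was arbitrary, $\Gamma$ is a supremum of biaffine minorants of $\Omega$. Hence $\Omega/\lambda\le\underline\Omega$. ∎

## Appendix B. A logarithmic converse

### B.1 Proof of Theorem 2

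By convex duality, the regularizer of $\mathcal R_s$ is $h_s$. With $g_B:=d_B-d_{B^c}$, the regularizer of $\mathcal P_s$ is
$$N'(\pi,v)=\max\Big\{N(d,v),\ \max_B\tfrac12|\pi(B)-d(B)|\,N(g_B,v)\Big\}.$$
It suffices to prove $N'\le N\le\lambda N'$. The first inequality gives $\mathcal U\subseteq\mathcal C$, so $\mathcal U$ is an uncertainty set by Thm. 1. The value inequalities then follow by monotonicity.

For the first inequality, observe that
$$(\pi(B)-d(B))\,g_B=\big(\pi(B)d_B+\pi(B^c)d_{B^c}\big)-d.$$
The triangle inequality and Asm. 2 give $N'\le N$.

For the second, order the actions so that $z_a:=\pi(a)/d(a)$ is nonincreasing. For $m<|\mathcal A|$, let $B_m:=[m]$ and $t_m:=d(B_m)$. Summation by parts gives
$$\pi=d+\sum_m\alpha_mg_{B_m},\qquad\alpha_m:=(z_m-z_{m+1})\,t_m(1-t_m)\ge0.\tag{4}$$
Evaluating (4) on $B_m$ yields
$$\pi(B_m)-t_m=\sum_{j\le m}\alpha_j\frac{1-t_m}{1-t_j}+\sum_{j>m}\alpha_j\frac{t_m}{t_j}.\tag{5}$$

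Group the indices $m$ by the value of $\lfloor\log\frac{t_m}{1-t_m}\rfloor$. There are at most $2\lceil\log(1/d_{\min})\rceil$ groups. If $j$ and $m$ lie in one group, their odds differ by a factor of at most two, so the coefficient of $\alpha_j$ in (5) is at least $\frac12$.

In a group $G$, choose $m$ to maximize $N(g_{B_m},v)$. Then
$$\sum_{j\in G}\alpha_jN(g_{B_j},v)\le2\big(\pi(B_m)-t_m\big)N(g_{B_m},v)\le4N'(\pi,v).$$
Applying the triangle inequality to (4) gives $N\le\lambda N'$. ∎

### B.2 Proof of Proposition 3

Each function $\pi(a)N(e_a,v)$ is robust by Prop. 1, and it is at most $N$ by monotonicity. Their sum is at least $N$, which proves the first claim.

Under Asm. 2, each function $\pi(B)N(d_B,v)$ is likewise robust and at most $N$. Let $J:=\lceil\log\max_a\pi(a)/d(a)\rceil$ and $B_j:=\{a:\pi(a)>2^jd(a)\}$. Coordinatewise,
$$\pi\le d+\sum_{j=0}^{J-1}2^jd(B_j)\,d_{B_j}\le d+\sum_{j=0}^{J-1}\pi(B_j)\,d_{B_j}.$$
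Monotonicity and the triangle inequality give $N(\pi,v)\le(1+J)\underline N(\pi,v)$. ∎

## Appendix C. Optimality of the converse

### C.1 Proof of Lemma 1

**Step 1: random marks.** Call the elements of $[n]$ *positions*. The *levels* are $i=1,\dots,I$, where $I:=\lceil\log n\rceil+2$. Put $k_i:=80i^3$.

For each position $j$, level $i$ and color $c\in\{1,2\}$, place a mark independently with probability $1-2^{-1/k_i}\le1/k_i$. Let $Z$ be the set of positions that, for every $i$, are at distance more than $5i$ from all marks of level $i$. A union bound gives
$$\mathbb P(j\notin Z)\le\sum_{i\ge1}\frac{2(10i+1)}{80i^3}<\frac12 .$$

**Step 2: tests and the space $V$.** A *test* $\tau$ of level $i=i(\tau)$ is a set of $2k_i$ positions with pairwise distances greater than $10i$. Split it into its $k_i$ smallest and $k_i$ largest elements.

For a color $c$, give each half the sign $+1$ if it carries no mark of level $i$ and color $c$, and the sign $-1$ otherwise. These two signs are independent and uniform. Let $\chi^c_\tau$ be their product.

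For tests $\tau,\tau'$ and $j\in\tau$, define
$$\zeta^c_{\tau,j,\tau'}:=\mathbb 1\{j\text{ is the first position of }\tau\text{ with a mark of level }i(\tau)\text{ and color }c\}\,(1-\chi^c_\tau)\,\chi^{3-c}_{\tau'}.$$
Summing over $j$ gives $(1-\chi_\tau^c)\chi_{\tau'}^{3-c}$. Therefore
$$\chi^2_{\tau'}-\chi^1_\tau=\sum_{j\in\tau}\zeta^1_{\tau,j,\tau'}-\sum_{j\in\tau'}\zeta^2_{\tau',j,\tau}.\tag{6}$$

Let $\mathcal F$ consist of the constant $1$ and all the random variables $\chi$ and $\zeta$. Let $V$ be the dual of the span of $\mathcal F$, with norm $\|v\|:=\max_{f\in\mathcal F}|v(f)|$. Let $w\in V$ be evaluation at the random configuration of marks. Then $\|w\|\le2$.

Conditioning on $l\in Z$ removes the marks of level $i$ within distance $5i$ of $l$, and leaves all other marks independent. This affects at most one position of any test, so one half of the test keeps a uniform sign. The two colors also remain independent. Hence every $\chi$ and every $\zeta$ has mean zero, both with and without the conditioning. This proves (i).

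**Step 3: a penalty that forces tests to agree.** For $x\in\mathbb R^n_+$, let
$$H(x,v):=\max_{c,\tau,j,\tau'}2^{5i(\tau)}\,x_j\,|v(\zeta^c_{\tau,j,\tau'})|,$$
with $H=0$ if there are no tests. This function is sublinear in $x$ and a seminorm in $v$.

Let $x$ belong to the simplex $\Delta_n$. Call a test of level $i$ *live* if $x_j>2^{-i}$ for all its positions. For such a test,
$$\sum_{j\in\tau}|v(\zeta^c_{\tau,j,\tau'})|\le160\,i^316^{-i}H(x,v).$$
The factor $i^316^{-i}$ decreases in $i$. Apply (6) to the pairs $(\tau,\tau')$ and $(\tau',\tau')$. For any two live tests of levels at least $i$, this gives
$$|v(\chi^1_\tau)-v(\chi^1_{\tau'})|\le\epsilon_i:=640\,i^316^{-i}H(x,v).\tag{7}$$

**Step 4: selecting a test.** Order the tests so that lower levels come first. Say that a set $W\subseteq[n]\times[I]$ *contains* $\tau$ if $\tau\times\{i(\tau)\}\subseteq W$. Let $F_v(W):=v(\chi^1_\tau)$ for the first test $\tau$ that $W$ contains, and $F_v(W):=0$ if there is none.

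Fix a $C^2$ function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Include each pair $(j,i)$ in $W$ independently with probability $\theta(2^ix_j)$, and set
$$Q(x,v):=\mathbb E_WF_v(W).$$
Then $Q$ is $C^2$ in $x$, linear in $v$, and $|Q|\le\|v\|$.

Let $m_i:=2k_i(10i+1)$. By dominated convergence, there is an absolute constant $c_0\in(0,1)$ such that
$$\sum_{i\ge1}m_i\min(c_0,2^{2-i})<\tfrac12.$$

*Claim 1. If $x\in\Delta_n$ and $\|x\|_\infty\le c_0$, then the set $W_0:=\{(j,i):2^ix_j\ge2\}$ contains a test.*

Suppose that each level $i$ has fewer than $m_i$ positions with $x_j\ge2^{1-i}$. Assign each position to the first level at which this inequality holds, if there is one. Then
$$1=\sum_jx_j\le\sum_im_i\min(c_0,2^{2-i})+n2^{1-I}<1,$$
a contradiction. So some level $i$ has $m_i$ such positions. Taking every $(10i+1)$-th one gives a test.

*Claim 2. There is an absolute constant $C_1$ such that, for $x$ as in Claim 1, $\|\nabla_x^2Q(x,v)\|_{\mathrm{op}}\le C_1H(x,v)$.*

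View $Q$ as a multilinear polynomial in the inclusion probabilities. Only pairs with $1<2^ix_j<2$ contribute to the first two derivatives in $x$. Each position $j$ has at most one such level, which we call $i_j$. At most $2^i$ positions have $i_j=i$.

Let $\partial_j$ denote differentiation in the probability of $(j,i_j)$. Then $\partial_jQ$ is an average of differences of $F_v$ between two sets that differ only in $(j,i_j)$. Both sets include $W_0$, so each selects a test. Both consist of pairs with $2^ix_l>1$, so the selected tests are live. If either test has level below $i_j$, the two tests coincide. Otherwise (7) applies.

A mixed derivative is an average of second differences, each of which can be bounded in this way in either variable. Hence
$$|\partial_jQ|\le\epsilon_{i_j},\qquad|\partial_j\partial_lQ|\le2\min(\epsilon_{i_j},\epsilon_{i_l})\le2\sqrt{\epsilon_{i_j}\epsilon_{i_l}}.$$
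For a Euclidean unit vector $u$, the chain rule and the Cauchy–Schwarz inequality give
$$|u^\top\nabla^2_xQ\,u|\le\big(\|\theta''\|_\infty+2\|\theta'\|_\infty^2\big)\sum_j4^{i_j}\epsilon_{i_j}.$$
The last sum is at most $\sum_i8^i\epsilon_i=640\,H(x,v)\sum_ii^32^{-i}$. This proves Claim 2.

**Step 5: the function $\Psi$.** Let $C_2:=3\max(1/c_0,C_1)$. On $\Delta_n\times V$, define
$$L(x,v):=|v(1)-Q(x,v)|+\|x\|_2^2\|v\|,\qquad G(x,v):=C_2\big(H(x,v)+\|x\|_\infty\|v\|\big),$$
and $\Psi:=\max(L,G)$. This function is continuous, and it is a seminorm in $v$.

We show that it is convex in $x$. Fix $v\ne0$ and $x\in\Delta_n$.

- If $L<G$ at $x$, then $\Psi$ equals the convex function $G$ near $x$.
- Otherwise $G\le L\le3\|v\|$ at $x$. Thus $\|x\|_\infty\le c_0$ and $C_1H(x,v)\le\|v\|$. By Claim 2, both functions $\pm(v(1)-Q)+\|\cdot\|_2^2\|v\|$ have positive definite Hessians at $x$, and hence near $x$. So $\Psi$ is locally a maximum of three convex functions.

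A locally convex function on a convex set is convex. Extend $\Psi$ to $\mathbb R_+^n$ by $\Psi(x,v):=\|x\|_1\Psi(x/\|x\|_1,v)$ and $\Psi(0,v):=0$. The extension is sublinear in $x$.

Since $\bar w(1)=1$ and $Q(\cdot,\bar w)=0$, property (ii) holds.

**Step 6: property (iii).** Fix the marks, and let $x\neq0$ be as in (iii). If $j$ carries a mark of level $i$, then $\operatorname{dist}(j,Z)>5i$, so
$$x_j\le4\cdot2^{-5i}.\tag{8}$$
Consequently $H(x,w)\le8$. Also $\|x\|_\infty\|w\|\le8$ and $\|x\|_2^2\|w\|/\|x\|_1\le8$.

It remains to bound $\|x\|_1\,|1-Q(\hat x,w)|$, where $\hat x:=x/\|x\|_1$. If $\|x\|_1\le4/c_0$, this quantity is at most $8/c_0$.

Otherwise $\|\hat x\|_\infty\le c_0$, so by Claim 1 a live test is selected almost surely. If its level is $i$, all its positions satisfy $x_j>2^{-i}\|x\|_1>4\cdot2^{-i}$. By (8), none of them carries a mark of level $i$. So $\chi^1_\tau=1$ and $Q(\hat x,w)=1$. ∎

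### C.2 Proof of Theorem 3

We choose monotone seminorms $y_1,\dots,y_n$ on $\mathbb R^{\mathcal A}$ and nonnegative vectors $b_1,\dots,b_n$.

- For (a), let $n$ be the largest integer with $\sum_{j=1}^n4^j\le|\mathcal A|$. Let $y_j(\pi)$ be $2^{-j}$ times the sum of the $4^j$ largest entries of $|\pi|$. Let $b_j:=2^{-j}\mathbb 1_{B_j}$, for disjoint sets $B_j$ of size $4^j$.
- For (b), let $n:=|\mathcal A|$, $y_j(\pi):=|\pi(j)|$ and $b_j:=e_j$.

Since every price is at least one, small action sets are handled by decreasing $c$. In both cases,
$$y_j(b_j)=1,\qquad y_j(b_l)\le2^{-|j-l|}.$$

Define
$$N(\pi,v):=\max\{\Psi(x,v):0\le x\le y(\pi)\}.$$
This is a seminorm in $v$. It is absolutely homogeneous and monotone in $\pi$, and symmetric in case (a). It is also subadditive in $\pi$. Indeed, any $0\le x\le y(\pi)+y(\pi')$ splits into two nonnegative parts bounded by $y(\pi)$ and $y(\pi')$, and $\Psi$ is subadditive.

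Take $\dim V+1$ states, and identify $V$ with value functions modulo constants. Then $N$ is a norm regularizer.

Let $\tilde\pi:=\sum_{l\in Z}b_l$ and $\bar\pi:=\mathbb E\tilde\pi$. We have $y_j(\tilde\pi)\le4\cdot2^{-\operatorname{dist}(j,Z)}$ and $y_j(\bar\pi)\ge\frac12$. Lemma 1 therefore gives
$$N(\tilde\pi,w)\le C,\qquad N(\bar\pi,\bar w)\ge n/2,\qquad\mathbb E[\tilde\pi\otimes w]=\bar\pi\otimes\bar w.$$

Let $\beta$ be a biaffine minorant of $N$ on $\Delta_{\mathcal A}\times V$. Extended linearly in $\pi$, it remains a minorant on the nonnegative orthant. Thus $\beta(\bar\pi,\bar w)=\mathbb E\beta(\tilde\pi,w)\le C$. Normalizing $\bar\pi$ to a policy gives $\operatorname{price}(N)\ge n/(2C)$. ∎

## Appendix D. Proof of Theorem 4

We reduce from positive 2-in-4-SAT. Given quadruples of indices in $[n]$, this problem asks whether some $\sigma\in\{\pm1\}^n$ sums to zero on each quadruple. It is NP-complete by the dichotomy theorem of Schaefer (1978).

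**Construction.** Write $x=(u,\xi)\in\mathbb R^4\times\mathbb R^n$ and $q(u):=u_2^2+u_3^2+u_4^2$. Consider the quadratic forms
$$u_1u_2-u_3u_4,\quad u_1u_3-u_2u_4,\quad u_1u_4-u_2u_3,\quad\xi_i^2-q(u)\ \ (i\in[n]),\quad\Big(\sum_{i\in K}\xi_i\Big)^2,$$
where $K$ ranges over the quadruples.

The first three forms vanish together on exactly eight lines of $\mathbb R^4$. If some $u_i$ is zero, the other three have zero pairwise products, which gives the coordinate axes. If no $u_i$ is zero, all $u_i^2$ are equal and $u_1u_2u_3u_4>0$. This gives the lines of a second orthonormal basis $f_1,\dots,f_4$, with entries $\pm\frac12$.

Let $G(x,v)$ be the largest absolute value among the polarizations of all these forms and the minors $x_iv_j-x_jv_i$.

*Claim. There is an absolute rational constant $\eta>0$ with the following property. If $\|x\|_\infty=\|v\|_\infty=1$ and $G(x,v)\le\eta$, then one of the following holds:*

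*(α) both $x$ and $v$ are within $\frac1{10}$ of $\pm e_1$ in the supremum norm;*

*(β) the instance is satisfiable and $\max(|u_2|,|u_3|,|u_4|)\ge\frac13$.*

All error terms below are uniform over instances as $\eta\to0$. The minors give $v=\pm x+O(\eta)$, so each quadratic form is $O(\eta)$ at $x$. Hence $|\xi_i|=\sqrt{q(u)}+o(1)$ for all $i$, which forces $\|u\|_\infty\ge\frac12$. By compactness in $\mathbb R^4$, the vector $u$ is within $o(1)$ of one of the eight lines.

If that line is spanned by $e_1$, then $\xi=o(1)$ and (α) holds. Otherwise $\max(|u_2|,|u_3|,|u_4|)\ge\frac13$. The $|\xi_i|$ are then nearly equal and bounded away from zero, while each quadruple sums to $o(1)$. So their signs solve the instance, and the claim follows.

Let $\mathcal N:=\{x:|x_j|<|x_1|/4\text{ for all }j>1\}$, and define
$$M(x,v):=\max\big\{G(x,v)/\eta,\ |x_1v_1|\,\mathbb 1\{x,v\in\mathcal N\}\big\}.$$

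At a normalized boundary point of $\mathcal N\times\mathcal N$, both (α) and (β) fail. There $G/\eta>1\ge|x_1v_1|$, so $M=G/\eta$ nearby. Thus, for fixed $v$, the function $M(\cdot,v)$ is locally convex away from the origin. It is also nonnegative and absolutely homogeneous, so it is a seminorm. The same holds in $v$.

Take $2(n+4)$ actions and set $N(\pi,v):=M(E\pi,v)$, where $E:=[I,-I]$. As before, identify $\mathbb R^{n+4}$ with value functions modulo constants. Then $N$ is a norm regularizer given by a formula of polynomial size.

**Unsatisfiable instances.** By the claim, $G/\eta\ge|x_1v_1|$ outside $\mathcal N\times\mathcal N$. Hence $M=\max\{G/\eta,|x_1v_1|\}$ everywhere. This is a maximum of bilinear forms, so $N$ has price one.

**Satisfiable instances.** Let $\sigma$ be a solution. For $u\in\{e_2,e_3,e_4,f_1,\dots,f_4\}$, put $x_u^\pm:=(u,\pm\sqrt{q(u)}\,\sigma)$. These vectors lie outside $\mathcal N$ and annihilate all the quadratic forms. So $M(x_u^\pm,x_u^\pm)=0$.

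The average of $x_u^\pm\otimes x_u^\pm$ over the two signs is block diagonal, with blocks $u\otimes u$ and $q(u)\,\sigma\otimes\sigma$. It is therefore linear in $u\otimes u$. In $\mathbb R^4$,
$$e_1\otimes e_1=\sum_{i=1}^4f_i\otimes f_i-\sum_{i=2}^4e_i\otimes e_i .$$
Since $q(e_1)=0$, it follows that $e_1\otimes e_1$, viewed in $\mathbb R^{n+4}$, lies in the span of the matrices $x_u^\pm\otimes x_u^\pm$.

By (2), any biaffine minorant of $N$ is bounded above by a bilinear form whose absolute value is at most $N$. The kernel of $E$ is spanned by policies at which $N$ vanishes identically, so this form factors through $E$. The set $E\Delta_{\mathcal A}$ is the unit $\ell_1$-ball, so the resulting form is dominated by $M$ everywhere.

That form vanishes at every $(x_u^\pm,x_u^\pm)$, and therefore at $(e_1,e_1)$. But $M(e_1,e_1)=1$. So $N$ has infinite price. ∎
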